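\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathbb D}
\newcommand{\calL}{\mathcal L}
\newcommand{\sO}{\mathscr O}
\newcommand{\sU}{\mathscr U}
\newcommand{\sC}{\mathscr C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp gradient condition on the noise]{A sharp gradient condition on the noise for stochastic Schr\"odinger systems with boundary input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Schr\"odinger equation on a bounded $C^3$ domain of $\R^n$, $n\ge2$, with delayed Dirichlet control, collocated observation and noise $q(x)X\,dW$, where $q$ is bounded, deterministic and independent of time. We prove that the system is well-posed in $H^{-1}$ if $\nabla q$ belongs to $L^2$ for $n=2$, to $L^2\log L$ for $n=3$, and to $L^{n-1}$ for $n\ge4$. For $n\ge3$ this admits noise operators that are unbounded on the state space. On an explicit ellipsoid, we construct continuous coefficients which show that no weaker integrability condition on $\nabla q$ is sufficient. Boundedness of $q$ alone, previously asserted to be enough, is insufficient on every such domain.
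\end{abstract}

\maketitle

\section{Introduction}

Well-posed linear systems provide a common framework for equations that are controlled and observed through the boundary, see \cite{TW}. L\"u \cite{Lu} carried this notion over to equations with multiplicative noise. Lahbiri and Hadd \cite{LH} recast it by means of Yosida extensions, and Hadd and Lahbiri \cite{HL} allowed a delay in the boundary input. In the abstract theorems of these works, the operator in front of the noise is bounded on the state space.

Here we ask how rough the noise may be in the model of \cite[Section 4]{HL}, namely
\begin{align}\label{sys}
\begin{cases}
dX(t)=-i\Delta X(t)dt+qX(t)dW(t),\quad X(0)=\xi, & \text{in }\sO,\\
X(t)=\displaystyle\int_{-r}^0d\mu(\theta)U(t+\theta) & \text{on }\Gamma_0,\\
X(t)=0 & \text{on }\partial\sO\setminus\Gamma_0,\\
Y(t)=i\,\partial_\nu(\Delta^{-1}X(t)) & \text{on }\Gamma_0 .
\end{cases}
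\end{align}
Here $\sO\subset\R^n$, $n\ge2$, is a bounded domain with $C^3$ boundary and outer normal $\nu$, and $\Gamma_0\subset\partial\sO$ is nonempty and relatively open. The input and output space is $\sU=L^2(\Gamma_0)$, and the state space is $H=H^{-1}(\sO)$. The function $\mu:[-r,0]\to\calL(\sU)$ has bounded variation, and the restriction of $U$ to $[-r,0]$ is the initial history. The process $W$ is a real Brownian motion, and $q\in L^\infty(\sO)$ depends on $x$ only.

Without noise and delay, the system is well-posed and regular \cite{GS}. With noise, well-posedness is asserted for every $q\in L^\infty(\sO)$ in \cite[Section 4]{HL} and, without delay, in \cite[Example 2.16]{LH}. However, the abstract theorems invoked there require $x\mapsto qx$ to be bounded on $H^{-1}(\sO)$. This means that $q$ is a multiplier of $H^1_0(\sO)$, see \cite{MS}. For $n\ge3$, the class $L^\infty\cap W^{1,p}$ consists of multipliers exactly when $p\ge n$. The assertion is in fact false on every domain (Example \ref{ex-W}). This concerns the application only, not the abstract theorems.

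Our purpose is to find the integrability of $\nabla q$ that guarantees well-posedness on all domains. It is given by the function
\begin{align}\label{Psi}
\Psi_n(t)=\begin{cases}t^2,&n=2,\\ t^2\log(e+t),&n=3,\\ t^{n-1},&n\ge4.\end{cases}
\end{align}
Theorem \ref{main1} shows that \eqref{sys} is well-posed, for all $\sO$, $\Gamma_0$ and $\mu$ as above, when $q$ is bounded and $\Psi_n(|\nabla q|)$ is integrable. Theorem \ref{main2} shows that, on an ellipsoid, $\Psi_n$ cannot be replaced by any nondecreasing $\Psi$ with $\Psi(0)=0$ and $\liminf_{t\to\infty}\Psi(t)/\Psi_n(t)=0$. In these counterexamples the state estimate fails for every $\Gamma_0$ and $\mu$. For a pure delay acting on the whole boundary, the input-output map is unbounded as well. In particular, the system is well-posed on all domains and for all $q\in L^\infty\cap W^{1,p}$ if and only if
\begin{align}\label{range}
p\ge2\quad(n=2),\qquad p>2\quad(n=3),\qquad p\ge n-1\quad(n\ge4).
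\end{align}
The exponent drops from $n$ to $n-1$ because a wave cannot stay near a point, although it can stay near a segment.

Sharp results for rough potentials in the drift of deterministic Schr\"odinger equations are obtained in \cite{BLW,MWZ}. We know of no earlier threshold for \eqref{sys}. Several of our tools are borrowed. Lemma \ref{L-mor} uses Rellich--Morawetz multipliers in the manner of \cite{PV}; for eigenfunctions, bounds of this kind on small balls are in \cite{So,CT}. The truncation in Lemma \ref{L-prod} is modelled on \cite{He}. The treatment of the stochastic convolution follows \cite{Lu,LH}. Lemma \ref{L-test} is a form of the known resolvent condition for admissibility \cite{Mi}, and Lemma \ref{L-beam} is an explicit case of the Gaussian beam construction \cite{BB,Ra}.

We use the following notation. The norm of $L^2=L^2(\sO)$ is $\|\cdot\|$, and $c$ denotes positive constants that may change from line to line. The filtration $\F=(\mathscr F_t)$ is that of $W$, with $\mathscr F_t=\mathscr F_0$ for $t<0$, and $L^2_\F$ denotes spaces of square integrable progressively measurable processes. Let $\A=-\Delta$ be the Dirichlet Laplacian on $L^2$, with domain $V=H^2(\sO)\cap H^1_0(\sO)$. We equip $H$ with the norm
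\[
\|x\|_H=\|\A^{-1/2}x\|=\sup_{0\ne\phi\in H^1_0}\frac{|\langle x,\phi\rangle|}{\|\nabla\phi\|},
\]
so that $\|\A v\|_H=\|\nabla v\|$.

Section \ref{s2} fixes the setting. Section \ref{s3} proves well-posedness, and Section \ref{s4} contains the counterexamples.

\section{Background on the boundary controlled Schr\"odinger system}\label{s2}

\subsection{Control and observation operators}
The operator $A=i\A$, with domain $H^1_0(\sO)$, generates a unitary group $T(t)$ on $H$. This group is also unitary on $L^2$. Let $\D_0\in\calL(\sU,L^2)$ be the harmonic extension of boundary data vanishing outside $\Gamma_0$. With the subscript $-1$ denoting extrapolation, put
\[
B=-A_{-1}\D_0,\qquad \Phi_th=\int_0^tT_{-1}(t-s)Bh(s)ds,
\]
and
\[
\sC x=i\,\partial_\nu(\Delta^{-1}x)|_{\Gamma_0},\qquad Mx=qx .
\]
Then $\sC\in\calL(L^2,\sU)$ and $M\in\calL(L^2)\subset\calL(L^2,H)$. We use two known facts.
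\begin{itemize}
\item[(F1)] \cite{LT,GS} For each $\tau>0$, the map $h\mapsto\Phi_\cdot h$ is bounded from $L^2(0,\tau;\sU)$ to $C([0,\tau];H)$.
\item[(F2)] \cite{LT,Ma} If $\Gamma_0=\partial\sO$, then for each $\sigma>0$ the map $\Phi_\sigma$ is onto $H$, and there is $c_\sigma>0$ with
\[
\int_0^\sigma\|\sC T(t)\xi\|_\sU^2dt\ge c_\sigma\|\xi\|_H^2,\qquad \xi\in L^2 .
\]
\end{itemize}

\subsection{Regular data}
Fix $\tau>0$. The \emph{data} are $\xi\in L^2_{\mathscr F_0}(\Omega,H)$ and $U\in L^2_\F(-r,\tau;\sU)$, with norm given by
\[
\|(\xi,U)\|^2=\E\|\xi\|_H^2+\E\int_{-r}^\tau\|U(t)\|_\sU^2dt .
\]
We call them \emph{regular} if $\xi\in L^2(\Omega,L^2)$ and $U\in L^2(\Omega,W^{1,2}(-r,\tau;\sU))$. Regular data are dense, as one sees by averaging $U$ over $(t-\varepsilon,t)$.

The delay map $U\mapsto h$, $h(t)=\int_{-r}^0d\mu(\theta)U(t+\theta)$, preserves $W^{1,2}$ regularity. By Minkowski's inequality it extends to a bounded map from $L^2(-r,\tau;\sU)$ to $L^2(0,\tau;\sU)$. We set
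\[
z(t)=T(t)\xi+\Phi_th,\qquad (T\diamond F)(t)=\int_0^tT(t-s)F(s)dW(s).
\]
For $h\in W^{1,2}(0,\tau;\sU)$, integration by parts gives
\begin{align}\label{ibp}
\Phi_th=\D_0h(t)-T(t)\D_0h(0)-\int_0^tT(t-s)\D_0h'(s)ds\in L^2 .
\end{align}
Hence, for regular data and any $q\in L^\infty$, the equation $X=z+T\diamond(qX)$ has a unique adapted solution in $C([0,\tau];L^2(\Omega,L^2))$, and $Y=\sC X$ is well defined. For regular data, $X$ and $Y$ always denote these processes.

\subsection{Well-posedness}
For $K\in\{M,\sC\}$ and $\lambda>0$, the operator $K_\lambda=K\lambda R(\lambda,A)$ is bounded on $H$, with values in $H$ or $\sU$ respectively. For an $H$-valued process $X$ we use the mean-square Yosida extension
\[
\widetilde KX=\lim_{\lambda\to+\infty}K_\lambda X\quad\text{in }L^2_\F(0,\tau),
\]
when the limit exists. The operators $\lambda R(\lambda,A)$ are contractions on $L^2$ that tend strongly to $I$. Thus $\widetilde KX=KX$ whenever $X\in L^2_\F(0,\tau;L^2)$.

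\begin{definition}\label{def}
A \emph{mild solution} on $[0,\tau]$ is an adapted $X\in C([0,\tau];L^2(\Omega,H))$ such that $\widetilde MX$ exists and $X=z+T\diamond\widetilde MX$. The system \eqref{sys} is \emph{well-posed} if, for every $\tau>0$ and all data, there is a unique mild solution, the output $Y=\widetilde\sC X$ exists, and
\begin{align}\label{wp}
\E\sup_{t\le\tau}\|X(t)\|_H^2+\E\int_0^\tau\|Y(t)\|_\sU^2dt\le c(\tau)\|(\xi,U)\|^2 .
\end{align}
\end{definition}

Our counterexamples violate \eqref{wp} already for regular data. They therefore do not depend on how rough solutions are defined.

\section{Well-posedness with a rough noise coefficient}\label{s3}

For $v\in V$ and $k\in\R$ we write
\[
[v]_k=\|\nabla v\|+\|(\A-k)v\| .
\]
Put $\kappa=1$ if $n\ge3$ and $\kappa=2/5$ if $n=2$. Functions on $\sO$ are extended by zero, and $B(x,\ell)$ is the ball of centre $x$ and radius $\ell$. We begin with two lemmas.

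\begin{lemma}\label{L-mor}
There is $c=c(\sO)$ such that, for all $v\in V$, $k\in\R$, $x_0\in\R^n$ and $\ell>0$,
\[
\|\partial_\nu v\|_{L^2(\partial\sO)}\le c[v]_k,\qquad \int_{B(x_0,\ell)}|\nabla v|^2\le c\,\ell^\kappa[v]_k^2 .
\]
\end{lemma}

\begin{proof}
Assume $[v]_k=1$ and put $f=(\A-k)v$. For a real vector field $m\in C^2(\overline\sO)$, integration by parts gives
\begin{align}\label{rellich}
\begin{split}
\operatorname{Re}\int_\sO f\Big(m\cdot\nabla\bar v+\frac12\bar v\operatorname{div}m\Big)
={}&\operatorname{Re}\int_\sO\sum_{j,l}\partial_jm_l\,\partial_jv\,\partial_l\bar v
+\frac14\int_\sO\nabla\operatorname{div}m\cdot\nabla|v|^2\\
&-\frac12\int_{\partial\sO}(m\cdot\nu)|\partial_\nu v|^2 .
\end{split}
\end{align}
The number $k$ does not appear on the right, because $\int_\sO\operatorname{div}(m|v|^2)=0$. Taking $m=\nu$ on $\partial\sO$ and using Poincar\'e's inequality, we obtain the first estimate.

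The second estimate is trivial for $\ell\ge1$. Take $m=\nabla\rho$, where $\rho=(\ell^2+|x-x_0|^2)^{1/2}$. Then $|m|\le1$, $0<\Delta\rho\le n/\rho$, $D^2\rho\ge\ell^2\rho^{-3}I$, and
\[
\Delta^2\rho=-\frac{(n-1)(n-3)}{\rho^3}-\frac{6(n-3)\ell^2}{\rho^5}-\frac{15\ell^4}{\rho^7}.
\]
Put $e(\ell)=\int_{B(x_0,\ell)}|\nabla v|^2$. By \eqref{rellich} and the first estimate,
\begin{align}\label{mor}
\frac{e(\ell)}{2^{3/2}\ell}\le c+c\|v/\rho\|+\frac14\int_\sO\Delta^2\rho\,|v|^2 .
\end{align}
If $n\ge3$, then $\Delta^2\rho\le0$, and $\|v/\rho\|\le c$ by Hardy's inequality. This gives the claim.

Let $n=2$ and $\epsilon=\|v\|\le c$. Now \eqref{mor} gives $e(\ell)\le c\ell(1+\epsilon/\ell+\epsilon^2/\ell^3)$ for all $\ell>0$. Applying this with the radius $\max(\ell,\epsilon^{2/3})$, we get
\[
e(\ell)\le c(\ell+\epsilon^{2/3}).
\]
On the other hand, $|k|\epsilon^2\le\|\nabla v\|^2+\|f\|\epsilon\le c$, so $\|v\|_{H^2}\le c(|k|\epsilon+1)\le c/\epsilon$. The H\"older and Gagliardo--Nirenberg inequalities yield
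\[
e(\ell)\le c\ell\|\nabla v\|_{L^4}^2\le c\ell\|\nabla v\|\,\|v\|_{H^2}\le c\ell/\epsilon .
\]
We use the former bound if $\epsilon\le\ell^{3/5}$ and the latter otherwise. In both cases $e(\ell)\le c\ell^{2/5}$ for $\ell\le1$.
\end{proof}

\begin{lemma}\label{L-prod}
Let $g,w\ge0$ be measurable on $\sO$, with $\|w\|\le1$ and $\int_{B(x,\ell)}w^2\le c_0\ell^\kappa$ for all balls. Then there is $c=c(\sO,c_0)$ such that
\[
\int_\sO gw|\phi|\le c\Big(1+\int_\sO\Psi_n(g)\Big)^{1/2}\|\nabla\phi\|,\qquad\phi\in H^1_0(\sO).
\]
\end{lemma}

\begin{proof}
By monotone convergence, it suffices to bound $\|F\|_H$ for bounded $F$ with $0\le F\le gw$. Let $D$ be the diameter of $\sO$. By the maximum principle, the Green function of $\A$ satisfies
\[
0\le G(x,x')\le c\int_{|x-x'|}^{2D}\ell^{1-n}d\ell .
\]
If $|x-x'|<\ell$, the points $y$ for which $x,x'\in B(y,\ell)$ fill a set of measure at least $c\ell^n$. Therefore
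\begin{align}\label{energy}
\|F\|_H^2=\iint G(x,x')F(x)F(x')\le c\int_0^{2D}\ell^{1-2n}\int_{\R^n}\Big(\int_{B(y,\ell)}F\Big)^2dy\,d\ell .
\end{align}
Split the inner integral according to whether $\ell g\le1$ or $\ell g>1$, and apply the Cauchy--Schwarz inequality differently to the two parts:
\[
\Big(\int_{B(y,\ell)}F\Big)^2\le c\ell^n\int_{B(y,\ell)}g^2w^2\mathbf 1_{\{\ell g\le1\}}+c\ell^\kappa\int_{B(y,\ell)}g^2\mathbf 1_{\{\ell g>1\}} .
\]
Insert this in \eqref{energy}. Integration in $y$ produces a factor $c\ell^n$, so
\[
\|F\|_H^2\le c\int_{\{g>0\}}g^2w^2\int_0^{1/g}\ell\,d\ell\,dx+c\int_{\{2Dg>1\}}g^2\int_{1/g}^{2D}\ell^{1+\kappa-n}d\ell\,dx .
\]
The first term is at most $c\|w\|^2$. In the second, the inner integral is at most $c$, $\log(2Dg)$ or $g^{n-3}$, for $n=2$, $n=3$ or $n\ge4$ respectively. So the second term is at most $c\int\Psi_n(g)$.
\end{proof}

The next proposition turns one stationary inequality into all the evolution estimates that we need. For $\beta\ge1$ and a process $F$ with values in a Hilbert space, let
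\[
\|F\|_\beta^2=\E\int_0^\tau e^{-2\beta t}|F(t)|^2dt .
\]

\begin{proposition}\label{P-K}
Let $\mathscr Y$ be a Hilbert space, and let $K\in\calL(L^2,\mathscr Y)$ satisfy
\begin{align}\label{K}
\|K\A v\|_{\mathscr Y}\le c_K[v]_k,\qquad v\in V,\ k\in\R .
\end{align}
Then the following estimates hold, with constants that depend on $K$ only through $c_K$.
\begin{itemize}
\item[(i)] $\int_0^\sigma\|KT(t)\xi\|_{\mathscr Y}^2dt\le c\,\sigma^{1/2}\|\xi\|_H^2$ for $0<\sigma\le1$ and $\xi\in L^2$.
\item[(ii)] $\int_0^\tau\|K\Phi_th\|_{\mathscr Y}^2dt\le c(\tau)\|h\|_{L^2(0,\tau;\sU)}^2$ for $h\in W^{1,2}(0,\tau;\sU)$.
\item[(iii)] $\|K(T\diamond F)\|_\beta\le c\,\beta^{-1/4}\|F\|_\beta$ for $\beta\ge1$ and $F\in L^2_\F(0,\tau;L^2)$, where $F$ is measured in $H$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By density we may assume that $\xi$ is a finite sum of eigenfunctions of $\A$. Let $\xi_j$, $j\ge0$, be its component with eigenvalues in $I_j=[j^2,(j+1)^2)$. For $\lambda\in I_j$ we have $0\le\lambda-j^2\le2\sqrt\lambda$. Thus \eqref{K}, with $v=\A^{-1}T(t)\xi_j$ and $k=j^2$, gives
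\[
\|KT(t)\xi_j\|_{\mathscr Y}\le3c_K\|\xi_j\|_H,\qquad t\in\R .
\]
The function $\psi(t)=8t^{-2}\sin^2(t/2)$ is integrable and dominates $\mathbf 1_{[0,1]}$. Its Fourier transform is supported in $[-1,1]$. For $j\ne l$, the distance between $I_j$ and $I_l$ is at least $(|j-l|-1)^2$. Hence
\[
\int_\R\psi(t/\sigma)\langle KT(t)\xi_j,KT(t)\xi_l\rangle\,dt=0\qquad\text{if }|j-l|>1+\sigma^{-1/2}.
\]
It follows that
\[
\int_0^\sigma\|KT(t)\xi\|_{\mathscr Y}^2dt\le c\sigma\sum_{|j-l|\le1+\sigma^{-1/2}}\|\xi_j\|_H\|\xi_l\|_H\le c\sigma^{1/2}\|\xi\|_H^2 .
\]

(ii) Extend $h$ by zero and let $x(t)=\Phi_th$, so that $x(t)=T(t-\tau)x(\tau)$ for $t\ge\tau$. By \eqref{ibp}, $x$ is bounded and continuous with values in $L^2$. By (F1), $\sup_t\|x(t)\|_H\le c(\tau)\|h\|_{L^2}$. The Laplace transforms at the point $1+ik$ satisfy
\[
\hat x=R(1+ik,A_{-1})B\hat h=\A v,\qquad v=(\A-k+i)^{-1}\D_0\hat h\in V .
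\]
Here $\|\nabla v\|=\|\hat x\|_H$ and $\|(\A-k)v\|\le\|\D_0\hat h\|$. Therefore
\[
\|K\hat x\|_{\mathscr Y}\le c(\|\hat x\|_H+\|\hat h\|_\sU)
\]
uniformly in $k$. Plancherel's theorem gives (ii).

(iii) Apply (i) on consecutive intervals of length $1/\beta$. Since $T$ is unitary,
\[
\int_0^\infty e^{-2\beta t}\|KT(t)\xi\|_{\mathscr Y}^2dt\le c\beta^{-1/2}\|\xi\|_H^2 .
\]
By It\^o's isometry and Fubini's theorem,
\[
\|K(T\diamond F)\|_\beta^2=\E\int_0^\tau e^{-2\beta s}\int_0^{\tau-s}e^{-2\beta t}\|KT(t)F(s)\|_{\mathscr Y}^2dt\,ds ,
\]
and (iii) follows.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{main1}
Let $q\in L^\infty(\sO)\cap W^{1,1}(\sO)$ satisfy
\[
\int_\sO\Psi_n(|\nabla q|)\,dx<\infty ,
\]
with $\Psi_n$ as in \eqref{Psi}. Then the system \eqref{sys} is well-posed, for every $\Gamma_0$ and every delay $\mu$ of bounded variation.
\end{theorem}

\begin{proof}
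We first check \eqref{K} for $\sC$ and $M$. For $\sC$, it is the first estimate of Lemma \ref{L-mor}. The hypothesis implies $q\in H^1(\sO)$. So for $v\in V$ and $\phi\in C_c^\infty(\sO)$,
\[
\int_\sO q(\A v)\phi=\int_\sO q\nabla v\cdot\nabla\phi+\int_\sO\phi\,\nabla q\cdot\nabla v .
\]
By Lemma \ref{L-mor}, we may apply Lemma \ref{L-prod} with $g=|\nabla q|$ and $w=|\nabla v|/[v]_k$. This gives $\|q\A v\|_H\le c[v]_k$, which is \eqref{K} for $M$.

Let $K\in\{M,\sC\}$. Since $[\lambda R(\lambda,A)v]_k\le[v]_k$, every $K_\lambda$ satisfies \eqref{K} with the same constant as $K$. As $K_\lambda$ is bounded on $H$, the estimates of Proposition \ref{P-K} for $K_\lambda$ extend by density. Thus, for all data and all $F\in L^2_\F(0,\tau;H)$,
\begin{align}\label{unif}
\|K_\lambda(z+T\diamond F)\|_\beta\le c(\tau)\|(\xi,U)\|+c\beta^{-1/4}\|F\|_\beta ,
\end{align}
uniformly in $\lambda$. The process $K_\lambda(z+T\diamond F)$ converges as $\lambda\to+\infty$ when the data are regular and $F\in L^2_\F(0,\tau;L^2)$. By \eqref{unif} and density, it converges for all data and all $F$. So $\widetilde K(z+T\diamond F)$ always exists and obeys \eqref{unif}.

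Choose $\beta$ with $c\beta^{-1/4}\le1/2$. Then $F\mapsto\widetilde M(z+T\diamond F)$ is a contraction on $L^2_\F(0,\tau;H)$ for the norm $\|\cdot\|_\beta$. Its fixed points correspond to mild solutions through $X=z+T\diamond F$. Hence there is exactly one mild solution, and $\|F\|_\beta\le2c(\tau)\|(\xi,U)\|$.

The bound for $Y$ in \eqref{wp} is now \eqref{unif} with $K=\sC$. The bound for $X$ follows from (F1) and Doob's inequality, because $T(-t)(T\diamond F)(t)$ is a continuous $H$-valued martingale.
\end{proof}

\begin{example}
Let $n\ge3$, $0\in\sO$, $\gamma>0$ and $q(x)=\sin(|x|^{-\gamma})$. Then $q\in W^{1,p}$ whenever $1\le p<n/(1+\gamma)$, so Theorem \ref{main1} applies if $\gamma<1/(n-1)$.

Take a nonzero bump function $\phi$ supported in an annulus around $0$, and put $\phi_\epsilon=\phi(\cdot/\epsilon)$. Then $\|\phi_\epsilon\nabla q\|\ge c\epsilon^{-\gamma}\|\nabla\phi_\epsilon\|$ for small $\epsilon$. Hence $q$ is not a multiplier of $H^1_0$, and $M$ is unbounded on $H$. The abstract theorems of \cite{Lu,LH,HL} do not cover this coefficient.
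\end{example}

\section{Optimality: a stochastic Schr\"odinger system in an ellipsoid}\label{s4}

We call $q\in L^\infty(\sO)$ \emph{admissible} if $M$ is an admissible observation operator for $A$. This means that for some, and then for every, $\sigma>0$,
\begin{align}\label{adm}
\int_0^\sigma\|qT(t)\xi\|_H^2dt\le c\|\xi\|_H^2,\qquad\xi\in L^2 .
\end{align}
We first record what happens when \eqref{adm} fails.

\begin{proposition}\label{P-ill}
Let $q\in L^\infty(\sO)$ be not admissible.
\begin{itemize}
\item[(a)] There is a residual set of $\xi\in H$ for which \eqref{sys} with $U=0$ has no mild solution on any interval $[0,\tau]$.
\item[(b)] For $U=0$ and every $\tau>0$,
\[
\sup\{\E\|X(\tau)\|_H^2:\xi\in L^2,\ \|\xi\|_H\le1\}=\infty .
\]
\item[(c)] Let $\Gamma_0=\partial\sO$ and $h(t)=U(t-r)$. For $\xi=0$, zero history and every $\tau>r$,
\[
\sup\Big\{\E\int_0^\tau\|Y\|_\sU^2dt:U\in C_c^\infty((0,\tau);\sU),\ \|U\|_{L^2}\le1\Big\}=\infty .
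\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) The bounded operators $\xi\mapsto M_jT(\cdot)\xi$, $j\in\mathbb N$, from $H$ to $L^2(0,\tau;H)$ converge to $qT(\cdot)\xi$ for $\xi\in L^2$. Since \eqref{adm} fails, they are not uniformly bounded. By the Banach--Steinhaus theorem, they are unbounded at every $\xi$ in a residual set. If a mild solution starting from $\xi$ existed, then $M_jT(\cdot)\xi=\E M_jX$ would converge. It remains to intersect the residual sets for $\tau=1,\frac12,\frac13,\dots$

(b) We have $\E X(t)=T(t)\xi$. It\^o's isometry and Jensen's inequality give
\[
\E\|X(\tau)\|_H^2=\|\xi\|_H^2+\E\int_0^\tau\|qX(t)\|_H^2dt\ge\int_0^\tau\|qT(t)\xi\|_H^2dt .
\]

(c) Put $\sigma=(\tau-r)/3$ and take $U\in C_c^\infty((0,\sigma);\sU)$. Then $\E X(r+\sigma+s)=T(s)\Phi_\sigma U$ for $s\ge0$. By It\^o's isometry, (F2) and Jensen's inequality,
\begin{align*}
\E\int_0^\tau\|Y\|_\sU^2dt&\ge\E\int_0^\tau\int_0^{\tau-s}\|\sC T(t)qX(s)\|_\sU^2dt\,ds\\
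&\ge c_\sigma\int_0^\sigma\|qT(s)\Phi_\sigma U\|_H^2ds .
\end{align*}
Suppose that the supremum in (c) is finite, and let $\xi\in L^2$. By (F2) and the open mapping theorem, there are $U_j\in C_c^\infty((0,\sigma);\sU)$ with $\|U_j\|_{L^2}\le c\|\xi\|_H$ and $\xi_j=\Phi_\sigma U_j\to\xi$ in $H$. The functions $qT(\cdot)\xi_j$ are then bounded by $c\|\xi\|_H$ in $L^2(0,\sigma;H)$.

For $\psi\in C_c^\infty(0,\sigma)$, the integral $\int\psi(s)T(s)\xi_jds$ converges to $\int\psi(s)T(s)\xi\,ds$ in $D(A)$, hence in $L^2$. So $qT(\cdot)\xi_j$ converges weakly to $qT(\cdot)\xi$. This yields \eqref{adm}, a contradiction.
\end{proof}

\begin{lemma}\label{L-test}
If $q$ is admissible, there is $c$ such that, for all $u\in V$, $N\ge1$ and $N^{-2}\le\sigma\le1$,
\[
N\|qu\|_H\le c\big(\sigma^{-1/2}\|u\|+\sigma^{1/2}\|(\A-N^2)u\|\big).
\]
\end{lemma}

\begin{proof}
Put $f=(\A-N^2)u$. Write $u=u_0+u_1$ and $f=f_0+f_1$, where the index $0$ marks the component with eigenvalues at most $N^2/2$. Then $\|u_0\|\le2N^{-2}\|f\|$, so $N\|qu_0\|_H\le c\sigma^{1/2}\|f\|$. Next,
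\[
u_1=e^{-itN^2}T(t)u_1-i\int_0^te^{-isN^2}T(s)f_1ds .
\]
Multiply by $q$, average over $t\in(0,\sigma)$, and use \eqref{adm} on $[0,1]$. This gives
\[
\|qu_1\|_H\le c\big(\sigma^{-1/2}\|u_1\|_H+\sigma^{1/2}\|f_1\|_H\big).
\]
Finally, $N\|u_1\|_H\le\sqrt2\|u\|$ and $N\|f_1\|_H\le\sqrt2\|f\|$.
\end{proof}

Put $d=n-1$, write $x=(s,y)\in\R\times\R^d$, and consider the ellipsoid
\[
\mathscr E=\{(s,y):s^2+|y|^2/2<1\}.
\]
In the next lemma and theorem, $\sO=\mathscr E$, the parameter $N$ is a large element of $d\pi/8+\pi\mathbb N$, and $\delta=N^{-1/2}$. Let
\[
Z_N=\{(s,y):|s|<1/4,\ \delta<|y|<2\delta\}.
\]

\begin{lemma}\label{L-beam}
There are real functions $u_N\in V$ and $b_N\in C_c^\infty(Z_N)$ such that
\begin{gather*}
\|u_N\|+\|(\A-N^2)u_N\|\le c\delta^{d/2},\\
|b_N|\le N^{-1},\qquad|\nabla b_N|\le1,\qquad N\int b_Nu_N\ge c\delta^d,
\end{gather*}
with positive constants independent of $N$.
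\end{lemma}

\begin{proof}
Put $\eta=y/\delta$ and
\[
a(s,\eta)=(1+is)^{-d/2}\exp\Big(-\frac{|\eta|^2}{2(1+is)}\Big).
\]
Then $2i\partial_sa+\Delta_\eta a=0$. For $|s|\le1$ we have $|a|\le e^{-|\eta|^2/4}$, and the derivatives of $a$ obey the same bound up to polynomial factors. Moreover $e^{iNs}a=|a|e^{i\Theta}$, with the phase
\[
\Theta(s,y)=Ns\Big(1+\frac{|y|^2}{2(1+s^2)}\Big)-\frac d2\arctan s ,
\]
which is odd in $s$.

Over $|y|\le1$, the boundary of $\mathscr E$ is given by $s=\pm\zeta(y)$, where $\zeta=(1-|y|^2/2)^{1/2}$. Both $\zeta(1+|y|^2/(2+2\zeta^2))$ and $\arctan\zeta$ are smooth functions of $|y|^2$. They equal $1+O(|y|^4)$ and $\pi/4+O(|y|^2)$ respectively. Hence
\[
\Theta(\zeta(y),y)=N-\frac{d\pi}8+\zeta(y)\varepsilon,\qquad
\varepsilon=N^{-1}\big(|\eta|^4g_1(y)+|\eta|^2g_2(y)\big),
\]
where $g_1,g_2$ are smooth on $|y|\le1$ and independent of $N$.

Choose $\chi\in C_c^\infty(\{|y|<1\})$ with $0\le\chi\le1$ and $\chi=1$ for $|y|\le1/2$. Define
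\[
m=\chi(y)e^{-is\varepsilon},\qquad u_N=\operatorname{Im}(e^{iNs}am)=\chi|a|\sin(\Theta-s\varepsilon).
\]
Since $N-d\pi/8\in\pi\mathbb N$, the function $u_N$ vanishes on $\partial\mathscr E$.

In the variables $(s,\eta)$, all first and second derivatives of $m$ are $O(N^{-1}(1+|\eta|)^8)$. For the terms containing $\nabla_\eta\chi=O(\delta)$, we use that $\delta\le2|\eta|/N$ on their support. Consequently
\begin{align*}
e^{-iNs}(\Delta+N^2)(e^{iNs}am)&=N\big(2ia\,\partial_sm+2\nabla_\eta a\cdot\nabla_\eta m+a\Delta_\eta m\big)+\partial_s^2(am)\\
&=O(e^{-|\eta|^2/8}).
\end{align*}
This proves the first estimate. We also have $|u_N|\le1$ and $|\nabla u_N|\le cN$.

Fix a nonzero $\vartheta\in C_c^\infty(\{|s|<1/4,\ 1<|\eta|<2\})$ with $0\le\vartheta\le1$. Set
\[
b_N=c_1N^{-1}\vartheta(s,y/\delta)u_N ,
\]
where $c_1\in(0,1]$ is independent of $N$ and so small that $|\nabla b_N|\le1$. On $Z_N$ we have $u_N=\operatorname{Im}(e^{iNs}a)+O(N^{-1})$. By the Riemann--Lebesgue lemma,
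\[
N\delta^{-d}\int b_Nu_N\longrightarrow\frac{c_1}2\iint\vartheta|a|^2ds\,d\eta>0 .\qedhere
\]
\end{proof}

Our second main result shows that the hypothesis of Theorem \ref{main1} is optimal.

\begin{theorem}\label{main2}
Let $n\ge2$ and $\sO=\mathscr E$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(0)=0$ and
\[
\liminf_{t\to\infty}\Psi(t)/\Psi_n(t)=0 .
\]
Then there is a real $q\in C_c(\mathscr E)\cap W^{1,1}(\mathscr E)$, smooth outside a segment, such that
\[
\|q\|_\infty\le1,\qquad\int_{\mathscr E}\Psi(|\nabla q|)\,dx\le1,
\]
and $q$ is not admissible. For this $q$, the system \eqref{sys} is not well-posed for any $\Gamma_0$ and $\mu$, and the conclusions of Proposition \ref{P-ill} hold.
\end{theorem}

\begin{proof}
We first choose $\phi_N\in H^1_0(\mathscr E)$, equal to $1$ on $Z_N$, with
\[
\|\nabla\phi_N\|^2\le c\begin{cases}1,&n=2,\\ 1/\log(1/\delta),&n=3,\\ \delta^{d-2},&n\ge4 .\end{cases}
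\]
To do so, multiply a fixed cutoff in $s$, supported in $|s|\le1/2$, by a function of $y$. For $n=2$, this function is a fixed cutoff. For $n\ge4$, it is a fixed cutoff evaluated at $y/\delta$. For $n=3$, it equals $1$ for $|y|\le2\delta$, equals $\log(2|y|)/\log(4\delta)$ for $2\delta\le|y|\le1/2$, and vanishes elsewhere.

Consider the continuous linear functionals on $L^\infty(\mathscr E)$ given by
\[
P_N(q)=\frac{N}{\delta^{d/2}\|\nabla\phi_N\|}\int qu_N\phi_N .
\]
By Lemma \ref{L-test} with $\sigma=1$ and Lemma \ref{L-beam}, every admissible $q$ satisfies $\sup_N|P_N(q)|<\infty$. Lemma \ref{L-beam} also gives
\begin{align}\label{PN}
P_N(b_N)^2\ge c\begin{cases}\delta,&n=2,\\ \delta^2\log(1/\delta),&n=3,\\ \delta^2,&n\ge4 .\end{cases}
\end{align}

Fix $\Lambda\ge1$, and let $\alpha\to\infty$ along a sequence on which $\Psi(\alpha)/\Psi_n(\alpha)\to0$. For each $\alpha$, let $N$ be the least element of $d\pi/8+\pi\mathbb N$ with $\delta^d\le\Lambda/\Psi_n(\alpha)$. Then $N\to\infty$ and $\delta^d\sim\Lambda/\Psi_n(\alpha)$. For $n=3$ this implies $\log(1/\delta)\sim\log\alpha$. In each of the three cases, \eqref{PN} gives
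\[
\liminf P_N(\alpha b_N)^2\ge c\Lambda^{\min(1,2/d)},
\]
with $c$ independent of $\Lambda$. At the same time $|Z_N|=c\delta^d$, so
\[
\|\alpha b_N\|_\infty+\|\alpha\nabla b_N\|_{L^1}+\int\Psi(\alpha|\nabla b_N|)\le\alpha\delta^2+c\alpha\delta^d+c\Psi(\alpha)\delta^d\longrightarrow0 .
\]

Taking first $\Lambda$ and then $\alpha$ large, we can therefore choose $q_j=\pm\alpha_jb_{N_j}$ inductively so that $\delta_{j+1}<\delta_j/2$ and
\begin{gather*}
\|q_j\|_\infty+\|\nabla q_j\|_{L^1}+\int\Psi(|\nabla q_j|)\le2^{-j},\\
|P_{N_j}(q_j)|\ge j,\qquad|P_{N_l}(q_j)|\le2^{-j}\quad(l<j).
\end{gather*}
We choose the sign of $q_j$ so that $|P_{N_j}(q_1+\dots+q_j)|\ge j$.

Let $q=\sum_jq_j$. The series converges uniformly and in $W^{1,1}$. The supports of its terms are disjoint and accumulate only on the segment $\{|s|\le1/4,\ y=0\}$. So $q$ has the stated regularity and bounds. Finally, $|P_{N_j}(q)|\ge j-1$ for all $j$, and hence $q$ is not admissible.
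\end{proof}

For $p$ outside the range \eqref{range}, Theorem \ref{main2} applies with $\Psi(t)=t^p$. Inside that range, Theorem \ref{main1} applies. This proves the characterization stated in the introduction.

Two short examples show that H\"older continuity is no substitute for the gradient condition.

\begin{example}\label{ex-W}
Let $\sO$ be any bounded $C^3$ domain and $0<\gamma<1/2$. The $\gamma$-H\"older function
\[
q(x)=\sum_{j\ge1}2^{-j\gamma}\cos(2^jx_1)
\]
is not admissible, so Proposition \ref{P-ill} applies to it.

Indeed, take a real nonzero $\chi\in C_c^\infty(\sO)$, $N=2^l$ and $u=\chi e^{iNx_1}$. Then $\|(\A-N^2)u\|\le cN$. If $q$ were admissible, Lemma \ref{L-test} with $\sigma=1/N$ would give $\int qu\chi=O(N^{-1/2})$. However,
\[
\int qu\chi=\frac12N^{-\gamma}\int\chi^2+O(N^{-1}),
\]
because each nonzero frequency $N\pm2^j$ has modulus at least $N/2$.
\end{example}

\begin{example}
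Let $\sO$ be the unit ball. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. We construct a real non-admissible $q$ with $|q(x)-q(x')|\le\omega(|x-x'|)$. Lipschitz coefficients, by contrast, are covered by Theorem \ref{main1}.

Let $N$ run through the positive zeros of the Bessel function $J_{n/2-1}$. The eigenfunctions
\[
u_N=N^{1/2}|x|^{1-n/2}J_{n/2-1}(N|x|)
\]
are bounded in $L^2$. On a compact annulus inside $\sO\setminus\{0\}$, they satisfy $|\nabla u_N|\le cN$ and
\[
u_N=\sqrt{2/\pi}\,|x|^{(1-n)/2}\cos\big(N|x|-(n-1)\pi/4\big)+O(N^{-1}).
\]
Take a nonzero smooth $\vartheta\ge0$ supported in this annulus, and $\phi\in C_c^\infty(\sO)$ equal to $1$ on it. For a small $c_1>0$, the functions $b_N=c_1N^{-1}\vartheta u_N$ satisfy $|b_N|\le1/N$ and $|\nabla b_N|\le1$. With $P_N(q)=N\int qu_N\phi$, we have $P_N(b_N)\ge c$ for large $N$.

Choose $N_j$ increasing so fast that $j/N_j\le2^{-j}$, that $|P_{N_l}(jb_{N_j})|\le2^{-j}$ for $l<j$, and that
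\[
j\min(t,2/N_j)\le2^{-j}\omega(t),\qquad t>0 .
\]
Put $q=\sum_j\pm jb_{N_j}$, with signs chosen as in the proof of Theorem \ref{main2}. Then $q$ has modulus of continuity $\omega$, and $|P_{N_j}(q)|\ge cj-1$. By Lemma \ref{L-test} with $\sigma=1$, $q$ is not admissible.
\end{example}

\begin{remark}
Theorems \ref{main1} and \ref{main2} identify the best integrability condition on $\nabla q$ that is valid on all domains, and the exact one on $\mathscr E$. On another particular domain a weaker condition may suffice, and we do not determine it. Our proof of Theorem \ref{main1} also uses that $q$ does not depend on time.
\end{remark}

\end{document}
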